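# Active Ranking with Optimal Kendall Tau Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to rank $n$ items from $T$ adaptively chosen comparisons under the Bradley–Terry or Thurstone model, when the error is the expected number of inverted pairs. We give an algorithm, LSR, that competes on every instance with the best algorithm that is told the set of scores. It loses only a constant factor in the budget, a constant factor in the error, and an additive $O(e^{-\Omega(T/n)})$. The constants do not depend on $n$, $T$, the gaps or the range of the scores. We also show that the additive term cannot be removed. The sampling rule extends the logarithmic-sample index that Tao, Blanco, Peng and Zhou designed for thresholding bandits.

## 1 Introduction

In *active ranking*, a learner repeatedly chooses two of $n$ items and sees which one wins a noisy comparison. In the standard parametric models, item $i$ has an unknown score $\theta_i$ and beats item $j$ with probability $F(\theta_i-\theta_j)$. A logistic $F$ gives the Bradley–Terry model, and a Gaussian $F$ gives the Thurstone model.

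Much of the instance-dependent theory asks for the exact ranking. One nearly tied pair makes that goal arbitrarily expensive, and a large leaderboard usually has many such pairs. We therefore measure a ranking by its *Kendall tau error*, the number of pairs that it inverts.

Under this measure the learner must decide which parts of the list deserve its budget. An item among many close competitors is costly to misplace, but also costly to place. Some near ties should be resolved and others abandoned. The right choice depends on all the gaps, and none of them is known.

**Related Work.** Heckel et al. [11] determine the instance-wise cost of exact ranking up to logarithmic factors, for comparison probabilities bounded away from $0$ and $1$. Ren et al. [16] rank exactly with $O(\sum_i \Delta_i^{-2}(\ln\ln\Delta_i^{-1}+\ln(n/\delta)))$ comparisons, where $\Delta_i$ is the smallest comparison bias of item $i$. Heckel et al. [12] allow a Hamming error in the top $k$ set. Their bounds match up to factors logarithmic in $n$ and doubly logarithmic in the gaps, and a rescaling of the error. Falahatgar et al. [8] order all pairs of bias above $\epsilon$ with $O(n\epsilon^{-2}\ln n)$ comparisons, a worst-case guarantee.

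For the Kendall tau error, Chen, Gao and Zhang [2] find minimax rates for passive sampling and regularly spaced scores. Maystre and Grossglauser [14] analyze Quicksort on randomly spaced scores, and Chen, Jiao and Lin [4] give a Bayesian heuristic for a fixed budget. Chen, Chen and Li [3] prove asymptotic optimality for fixed $n$ as the cost of a comparison tends to zero. Ailon [1] treats the different model of a fixed tournament. To our knowledge, the optimal error on a given instance at a finite budget was not known, nor whether one algorithm can attain it on all instances.

Our starting point is the work of Tao et al. [17] on classifying arms against a known threshold (see also [15]). Their algorithm, LSA, pulls the arm minimizing $\alpha t\hat\Delta^2+0.5\ln t$, where $t$ is the arm's sample count and $\hat\Delta$ its empirical gap. The logarithmic term lets the sample count stand in for the unknown difficulty of the arm. They analyze the level that all indices reach, and so avoid a union bound over arms. We borrow both ideas.

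**Our Results and Contributions.** Write $\mathcal R^{\mathbb A}(\theta;T)$ for the expected Kendall tau error of algorithm $\mathbb A$ with at most $T$ comparisons. Define

$$\mathrm{OPT}(\theta,T)=\inf_{\mathbb A}\ \max_{\theta'\text{ a permutation of }\theta}\mathcal R^{\mathbb A}(\theta';T).$$

The algorithm in this infimum may know $F$ and all the scores. It lacks only the matching of scores to items. Our algorithm, Logarithmic-Sample Ranking (LSR), knows only $n$ and $T$. The regular links in the next theorem are defined in Section 2 and include both models above.

**Theorem 1.** *For every regular link $F$ there is a constant $C$ such that, for all $n\ge2$, all $\theta\in\mathbb R^n$ with distinct entries, and all $T>0$,*

$$\mathcal R^{\rm LSR}(\theta;T)\le C\cdot\mathrm{OPT}(\theta,T/C)+Ce^{-T/(Cn)}.$$

The last term can be dropped when the scores have bounded range (Remark 3). In general, no algorithm can avoid a term of this form (Proposition 14).

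The upper bound replaces the single empirical gap of LSA by a soft count of an item's competitors. We show that the ratio of the item's actual mistakes to this count has a bounded second moment, however many competitors there are.

The lower bound has a separate difficulty. Exchanging two items shows only that *one* of them must be compared often, whereas an algorithm needs good estimates of *both*. We close this gap with a maximal inequality for quantiles.

**Organization.** Section 2 fixes notation, Section 3 describes LSR, and Section 4 states its error bound and the main lemmas. Appendix A lists the cited tools and Appendix B proves the upper bound. Appendix C proves the lower bound and Theorem 1. Appendix D treats the additive term.

## 2 Problem Formulation and Notation

A link $F$ is *regular* if it is a distribution function with a continuous positive density, $F(-z)=1-F(z)$, and for some $\kappa$,

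$$D_{\rm KL}\big(\mathrm{Ber}(F(z))\,\|\,\mathrm{Ber}(F(z'))\big)\le\kappa(z-z')^2\quad\text{for all }z,z'.\tag{1}$$

The logistic link has $\kappa=1/8$, because $\ln(1+e^z)$ has second derivative at most $1/4$. The Gaussian link has $\kappa=1/2$ by data processing.

The items are $[n]=\{1,\dots,n\}$, their scores are distinct, and $\Delta_{ij}=|\theta_i-\theta_j|$. Each comparison uses fresh randomness. A comparison of an item with itself is simulated by a fair coin. Budgets are upper limits and need not be integers. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

We also use an auxiliary *orientation problem*. There are $K$ arms with independent rewards in $[0,1]$ and unknown means $\mu_i$. A known graph on the arms has at least one edge, and adjacent arms, written $i\sim j$, have distinct means. The learner pulls arms and then declares, for every edge, which end has the larger mean.

## 3 Our Algorithm

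Suppose that item $i$ could be measured directly $x_i$ times. Its estimation noise would carry it past item $j$ with probability about $\exp(-x_i\Delta_{ij}^2)$. A learner who knew each item's gaps would thus solve

$$\mathscr P(\theta,B)=\min_{x\ge0,\ \sum_i x_i\le B}\ \sum_{i}\sum_{j\ne i}\exp(-x_i\Delta_{ij}^2).\tag{2}$$

We first match the analogous program for the orientation problem, and then reduce ranking to that problem.

### 3.1 Orienting a graph of arms

Put a price $e^{-\Lambda}$ on each pull. As in rent-or-buy problems, we stop sampling an arm once its cost reaches its estimated number of mistakes.

Each arm has disjoint batches of samples, of sizes $t=1,2,4,\dots$. Let $\hat\mu_{i,t}$ be the mean of arm $i$'s batch of size $t$. Given a set $A_t$ of active arms, define

$$\hat\ell_{i,t}=\sum_{j\in A_t,\ j\sim i}\exp\Big(-\frac{t(\hat\mu_{i,t}-\hat\mu_{j,t})^2}{16}\Big),\qquad \xi_{i,t}=-\ln\hat\ell_{i,t}+\ln t,\tag{3}$$

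with $\xi_{i,t}=\infty$ if the sum is empty. With one neighbor, $\xi_{i,t}=t\hat\Delta^2/16+\ln t$, which is an LSA index multiplied by two.

**Algorithm 1: Orient**

For $\Lambda=-\lceil\ln K\rceil,\ -\lceil\ln K\rceil+1,\dots$, run the following *pass*.

1. Set $A_1=[K]$.
2. For $t=1,2,4,\dots$, while $A_t\neq\emptyset$: draw the batch of size $t$ for each arm in $A_t$, reusing it if it was drawn earlier, and set $A_{2t}=\{i\in A_t:\xi_{i,t}<\Lambda\}$.
3. Orient each edge by the batch means at the last $t$ for which both ends lie in $A_t$, breaking ties arbitrarily.

When the budget runs out, return the orientation of the last completed pass.

### 3.2 From comparisons to arms

Comparing item $i$ with a fixed *pivot* $v$ is a Bernoulli arm $(i,v)$ with mean $F(\theta_i-\theta_v)$. Such arms are informative only when the pivot is nearby. So we first build a list of pivots and place the items in it by noisy binary search, a familiar device in ranking (see, e.g., [8]).

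Fix $u\ge1$. For an item $i$ and pivots $v_1,\dots,v_m$ in decreasing order of score, put $p_r=F(\theta_i-\theta_{v_r})$. Add sentinels $v_0,v_{m+1}$ with scores $+\infty,-\infty$, so that $p_0=0$ and $p_{m+1}=1$. Comparisons with sentinels are simulated.

The subroutine **Locate**$(i)$ runs the search of Proposition 10 with failure probability $e^{-3u}/2$ and obtains an index $r$. It then forms estimates $\hat p_r,\hat p_{r+1}$ from $\lceil1200u\rceil$ comparisons each. The call *succeeds* if

$$p_r<0.6,\qquad p_{r+1}>0.4,\qquad |\hat p_r-p_r|\le0.05,\qquad|\hat p_{r+1}-p_{r+1}|\le0.05.\tag{4}$$

By Hoeffding's inequality, a call on a correctly sorted list fails with probability at most $e^{-3u}/2+4e^{-6u}\le e^{-3u}$. If $m\le2e^{2u}$, it uses at most $C_0u$ comparisons, for an absolute constant $C_0\ge2400$. We enforce this limit even when the list is wrongly sorted.

**Algorithm 2: LSR**

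Set $u=T/(4C_0n)$. If $u<1$, return any ranking.

1. *Choose pivots.* Sample $s=\min\{n,\lceil e^{2u}\rceil\}$ items uniformly without replacement. Starting from an empty list, call Locate on each in turn. Insert the item between $v_r$ and $v_{r+1}$ if $\hat p_r\le1/4$ and $\hat p_{r+1}\ge3/4$.
2. *Place items.* Call Locate on every item $i$ with the final list, obtaining $r_i$. If one of its two estimates lies in $[0.15,0.85]$, call $i$ *anchored* and take a corresponding pivot as its anchor.
3. *Build a graph.* Create the arms $(i,v_r)$ for $r\in[r_i-2,r_i+3]\cap[m]$. Treat each pair $\{i,j\}$ as follows.
   - If $|r_i-r_j|\ge3$, declare the item with the smaller value of $r$ better.
   - Otherwise, if at least one of the two is anchored, pick one such anchor $v$ and add the edge $\{(i,v),(j,v)\}$.
   - Otherwise, decide the pair arbitrarily.
4. *Refine.* If there are edges, run Orient with budget $T/2$ to decide their pairs.
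5. Rank the items by the number of pairs in which they were declared better.

Steps 1 and 2 use at most $2nC_0u=T/2$ comparisons. Restarting with doubling budgets makes LSR anytime, at the cost of a factor $4$ in $T$.

## 4 Error Upper Bound for LSR

**Theorem 2.** *For every regular link there are $c_1,C_1>0$ such that, for all $n$, $\theta$ and $T$,*

$$\mathcal R^{\rm LSR}(\theta;T)\le C_1\big(\mathscr P(\theta,c_1T)+n^2e^{-c_1T/n}\big).$$

The first term is the statistical cost of separating close items. The second reflects that a comparison yields at most one bit. Theorem 12 gives a lower bound for each.

**Remark 3.** (i) Suppose that at least half of the items have another item within distance $\Gamma$. In any feasible point of (2), one of these items has $x_i\le2B/n$, so $\mathscr P(\theta,B)\ge e^{-2\Gamma^2B/n}$. By Theorem 12(a), Theorem 1 then holds without its additive term, with $C$ depending also on $\Gamma$.

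(ii) Let all consecutive gaps equal $\epsilon$, and let $1\le d\le\min\{n,1/\epsilon\}$. Taking $x_i=(\epsilon d)^{-2}$ shows that $O(n(\epsilon d)^{-2}+n\ln(n/d))$ comparisons give error $O(nd)$. The guarantee of [8] calls for order $n(\epsilon d)^{-2}\ln n$.

(iii) Let the consecutive gaps equal $1$, except for $k$ gaps equal to $\epsilon<1$ and one arbitrarily small gap. Then $O((n+k\epsilon^{-2})\ln n)$ comparisons give error $O(1)$. Here the guarantee of [8] calls for order $n\epsilon^{-2}\ln n$, and the cost of exact ranking is unbounded.

The core of Theorem 2 is the following bound for Orient. Write

$$L_i(x)=\sum_{j\sim i}\exp\big(-x(\mu_i-\mu_j)^2/32\big).$$

**Theorem 4.** *Let $T\ge24K$, let $x\in[0,\infty)^K$ satisfy $\sum_ix_i\le T/24$, and put $\Psi=\sum_iL_i(x_i)$. With budget $T$, Orient misorients at most $420\,\Psi$ edges in expectation.*

For the analysis, generate all batches in advance, so that every pass is defined whether or not it is reached. Let $N(\Lambda)=\sum_tt|A_t|$ be the number of samples that pass $\Lambda$ reads. Let $\mathrm{Err}(\Lambda)$ be the number of edges that it misorients, and let $\mathcal F_\Lambda=\{N(\Lambda)\le T\}$.

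As in [17], the argument has two steps. The first shows that passes below a level of about $\ln(T/\Psi)$ are likely to finish.

**Lemma 5.** *Under the assumptions of Theorem 4, put $\rho_\Lambda=24\Psi e^\Lambda/T$. Then $\Pr(\overline{\mathcal F}_\Lambda)\le2\rho_\Lambda^4$.*

The second shows that a pass which finishes makes few mistakes. This bound does not involve the gaps.

**Lemma 6.** *For every level $\Lambda$, $\ \|\mathrm{Err}(\Lambda)\,\mathbb I_{\mathcal F_\Lambda}\|_2\le\sqrt2\,Te^{-\Lambda}$.*

Both rest on one estimate for the soft count. Let $W_{i,t}$ be the number of neighbors $j\in A_t$ with $(\hat\mu_{i,t}-\hat\mu_{j,t})(\mu_i-\mu_j)\le0$. Put $V_{i,t}=W_{i,t}/\hat\ell_{i,t}$, with $0/0=0$.

**Lemma 7.** *Fix a level $\Lambda$, and let $\mathbb E_t$ denote expectation given all batches of size less than $t$. For $i\in A_t$,*

$$\mathbb E_t\,\hat\ell_{i,t}^{\,4}\le2L_i(t)^4\qquad\text{and}\qquad\mathbb E_t\,V_{i,t}^2\le2.$$

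No single comparison of means has to be reliable here. This is why neither $\ln K$ nor $\ln\ln T$ appears.

## 5 Conclusion

A logarithmic-sample index, applied to a soft count of competitors, gives instance-wise optimal active ranking in the Bradley–Terry and Thurstone models, up to constants and an unavoidable additive term. Our constants are large, and we have not evaluated the algorithm experimentally. The results concern a fixed budget and do not provide a rule for stopping at a certified error. We leave open the analogous questions for the top-$k$ Hamming error and for nonparametric comparison models.

# Appendix

## A Probability and Sorting Tools

**Proposition 8** (Hoeffding's lemma [7]). *If $X$ has mean zero and lies in an interval of length $h$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2h^2/8}$ for all real $\lambda$.*

**Proposition 9** ([18], Theorem 14.2 and Lemma 15.1). *For probability measures $P,Q$ and an event $\mathcal E$, we have $P(\mathcal E)+Q(\overline{\mathcal E})\ge\frac12e^{-D_{\rm KL}(P\|Q)}$. If $P,Q$ are the transcript laws of one algorithm on two instances, then $D_{\rm KL}(P\|Q)$ is the $P$-expectation of the sum, over the queries made, of the divergences between the two answer distributions.*

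**Proposition 10** (Noisy binary search; [10], sharpening [13]). *Consider coins with unknown biases $0=p_0\le p_1\le\dots\le p_m\le p_{m+1}=1$, and let $\delta\in(0,1/2)$. There is a procedure that uses $O(\ln((m+2)/\delta))$ flips and, with probability at least $1-\delta$, returns $r\in\{0,\dots,m\}$ with $p_r<0.6$ and $p_{r+1}>0.4$.*

**Proposition 11** (cf. [5]). *If a tournament disagrees with the true order on $E$ pairs, then ranking by number of wins inverts at most $4E$ pairs.*

*Proof.* Let $\sigma_i$ and $\hat\sigma_i$ be the true and returned ranks of item $i$, and let $s_i$ be one plus its number of losses. Then $\sum_i|s_i-\sigma_i|\le2E$. Sorting minimizes $\sum_i|s_i-\hat\sigma_i|$ over permutations, so $\sum_i|\hat\sigma_i-\sigma_i|\le4E$. This last sum is at least the number of inversions [6]. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 7

For fixed $\Lambda$, the set $A_t$ is determined by the batches of size less than $t$. The sums below range over the neighbors of $i$ in $A_t$. If there are none, both claims are trivial. Put

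$$g_j=\sqrt t(\mu_i-\mu_j),\qquad Z_j=\sqrt t(\hat\mu_{i,t}-\hat\mu_{j,t})-g_j.$$

Proposition 8 gives $\mathbb E_te^{\lambda Z_j}\le e^{\lambda^2/4}$. Hence each tail of $Z_j$ beyond $z\ge0$ has probability at most $e^{-z^2}$. Averaging over a standard Gaussian $\lambda$ gives

$$\mathbb E_te^{Z_j^2/2}\le\sqrt2.\tag{5}$$

Since $(g_j+Z_j)^2\ge g_j^2/2-Z_j^2$, we have $\hat\ell_{i,t}\le\sum_je^{-g_j^2/32}e^{Z_j^2/16}$. Minkowski's inequality and (5) give the first claim.

For the second, put $w_j=e^{-g_j^2/8}$ and $\ell=\sum_jw_j$. Since $(g_j+Z_j)^2\le2g_j^2+2Z_j^2$, we have $\hat\ell_{i,t}\ge\sum_jw_je^{-Z_j^2/8}$. By convexity of $y\mapsto y^{-4}$,

$$\mathbb E_t(\ell/\hat\ell_{i,t})^4\le\sum_j\frac{w_j}{\ell}\,\mathbb E_te^{Z_j^2/2}\le\sqrt2.$$

Neighbor $j$ is counted in $W_{i,t}$ with probability at most $e^{-g_j^2}$. Minkowski's inequality gives $(\mathbb E_tW_{i,t}^4)^{1/4}\le\sum_je^{-g_j^2/4}\le\ell$. By Cauchy–Schwarz,

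$$\mathbb E_tV_{i,t}^2\le\big(\mathbb E_t(W_{i,t}/\ell)^4\big)^{1/2}\big(\mathbb E_t(\ell/\hat\ell_{i,t})^4\big)^{1/2}\le2.\qquad∎$$

### B.2 Proof of Lemma 5

Let $y_i=\max\{1,\ x_i,\ TL_i(x_i)/(24\Psi)\}$. Each of the three terms sums over $i$ to at most $T/24$, so $\sum_iy_i\le T/8$. The batches of arm $i$ of size less than $2y_i$ hold fewer than $4y_i$ samples. Over all arms, they hold at most $T/2$.

Every other batch of arm $i$ has size $2t$ with $t\ge y_i$. The pass reads it only if $i\in A_t$ and $\hat\ell_{i,t}>te^{-\Lambda}$. For such $t$ we have $L_i(t)e^\Lambda\le L_i(x_i)e^\Lambda\le\rho_\Lambda y_i$. By Lemma 7 and Markov's inequality, the batch is read with probability at most $2(\rho_\Lambda y_i/t)^4$.

The expected number of samples read from these larger batches is therefore at most

$$\sum_i\sum_{\text{dyadic }t\ge y_i}4t\Big(\frac{\rho_\Lambda y_i}{t}\Big)^4\le\frac{32}7\rho_\Lambda^4\sum_iy_i\le\rho_\Lambda^4T.$$

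On $\overline{\mathcal F}_\Lambda$ this number exceeds $T/2$. Markov's inequality finishes the proof. ∎

### B.3 Proof of Lemma 6

A misoriented edge is decided at some $t$ for which both ends are active and one end, say $i$, is not in $A_{2t}$. The edge is counted in $W_{i,t}$. Because $i$ leaves, $\hat\ell_{i,t}\le te^{-\Lambda}$, and so $W_{i,t}\le te^{-\Lambda}V_{i,t}$.

Let $\chi_t$ be the indicator that $\sum_{t'\le t}t'|A_{t'}|\le T$. It is determined by the batches of size less than $t$, and it equals $1$ on $\mathcal F_\Lambda$. Moreover, $\sum_t\chi_t\,t|A_t|\le T$ always. By Cauchy–Schwarz,

$$\mathrm{Err}(\Lambda)^2\,\mathbb I_{\mathcal F_\Lambda}\le e^{-2\Lambda}\Big(\sum_t\sum_{i\in A_t}\chi_t\,tV_{i,t}\Big)^2\le e^{-2\Lambda}\,T\sum_t\sum_{i\in A_t}\chi_t\,tV_{i,t}^2.$$

By Lemma 7, the last double sum has expectation at most $2T$. ∎

### B.4 Proof of Theorem 4

Since $\xi_{i,t}\ge\ln(t/K)$, every pass terminates, and the first pass reads exactly $K$ samples.

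By induction on $t$, the set $A_t$ grows with $\Lambda$: enlarging $A_t$ can only lower the indices (3), and raising $\Lambda$ relaxes the condition for staying active. As batches are reused, the total number of pulls on completing pass $\Lambda$ is exactly $N(\Lambda)$.

While both ends of an edge are active, their indices are at most $t/16+\ln t$. Hence $N(\Lambda)\to\infty$, and the output comes from the unique level at which $\mathcal F_\Lambda\cap\overline{\mathcal F}_{\Lambda+1}$ occurs. By Cauchy–Schwarz and Lemmas 5 and 6, the expected number of misoriented edges is at most

$$\sum_\Lambda2Te^{-\Lambda}\min\{1,\rho_{\Lambda+1}^2\}=48e\,\Psi\sum_\Lambda\min\{\rho_{\Lambda+1}^{-1},\rho_{\Lambda+1}\}\le48e\cdot\frac{2e}{e-1}\,\Psi\le420\,\Psi.$$

Here we used that $(\rho_\Lambda)$ is a geometric sequence with ratio $e$. ∎

### B.5 Proof of Theorem 2

If $u<1$, the error is at most $n^2\le e\,n^2e^{-u}$. So assume $u\ge1$. By Proposition 11, it suffices to bound the expected number of wrongly decided pairs. Put

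$$a=F^{-1}(0.6),\qquad b=F^{-1}(0.8),\qquad\gamma=\min\{F'(z):|z|\le F^{-1}(0.9)+1\}>0.$$

*The pivots.* Suppose that the list is correctly sorted and that a call in Step 1 succeeds. If the item is inserted, then $p_r\le0.3$ and $p_{r+1}\ge0.7$. It therefore lies between its two neighbors, at distance more than $a$ from each. If it is not inserted, then $p_r\in(0.2,0.6)$ or $p_{r+1}\in(0.4,0.8)$, so it lies within $b$ of a pivot.

By induction, except with probability $se^{-3u}\le2e^{-u}$, the final list is sorted, consecutive pivots differ by more than $a$, and every sampled item is within $b$ of a pivot. The exceptional event contributes at most $n^2e^{-u}$ wrong pairs in expectation. We now work outside it.

Call an item *good* if its call in Step 2 succeeds. Given Step 1, the number $U$ of other items has mean at most $ne^{-3u}$. At most $nU$ pairs contain such an item.

*Distant pairs.* If $i$ and $j$ are good and $r_j\ge r_i+3$, then (4) gives

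$$\theta_i>\theta_{v_{r_i+1}}-a>\theta_{v_{r_i+2}}\ge\theta_{v_{r_j-1}}>\theta_{v_{r_j}}+a>\theta_j.$$

So the pair is decided correctly.

*Pairs decided arbitrarily.* Let $j$ be good and not anchored, and put $r=r_j$. By (4), $\hat p_r<0.65$ and $\hat p_{r+1}>0.35$. As $j$ has no anchor, $\hat p_r<0.15$ and $\hat p_{r+1}>0.85$. Thus $p_r<0.2$ and $p_{r+1}>0.8$, which means

$$\theta_{v_{r+1}}+b<\theta_j<\theta_{v_r}-b.$$

This interval contains the score of no sampled item. Let $M$ be the length of the longest run of unsampled items in the true order. Each value of $r$ is then shared by at most $M$ good unanchored items. So at most $5nM$ pairs of good items are decided arbitrarily.

If $s=n$, then $M=0$. Otherwise $s\ge e^{2u}$. The quantity $M^2$ is at most twice the number of rank intervals with no sampled item. Hence

$$\mathbb EM^2\le2n\sum_{k\ge1}(1-s/n)^k\le2n^2/s.$$

In both cases $\mathbb EM\le\sqrt2\,ne^{-u}$.

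*Pairs decided by Orient.* Condition on Steps 1–3. There are $K\le6n$ arms, and the budget is $T/2=2C_0un\ge24K$. Since $F$ is strictly increasing, a correctly oriented edge decides its pair correctly.

Consider an edge between good items $i$ and $j$ that uses the anchor $v$ of $i$. Then $F(\theta_i-\theta_v)\in[0.1,0.9]$, so the two arm means differ by at least $\gamma\min\{1,\Delta_{ij}\}$.

Put $\beta=\gamma^2/18432$, and let $x$ attain $\mathscr P(\theta,\beta T)$. Give every arm of item $i$ the allocation $32\gamma^{-2}(x_i+\beta T/n)$. These allocations sum to at most $384\gamma^{-2}\beta T=(T/2)/24$, so Theorem 4 applies with budget $T/2$. For an edge between good items $i$ and $j$, the end belonging to $i$ contributes to $\Psi$ at most

$$\exp\big(-(x_i+\beta T/n)\min\{1,\Delta_{ij}^2\}\big)\le e^{-x_i\Delta_{ij}^2}+e^{-\beta T/n},$$

and likewise for $j$. Each pair of items has at most one edge. Therefore

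$$\Psi\le\mathscr P(\theta,\beta T)+n^2e^{-\beta T/n}+2nU.$$

Adding all contributions, the expected number of wrongly decided pairs is $O\big(\mathscr P(\theta,\beta T)+n^2e^{-\beta T/n}+n^2e^{-u}\big)$. The theorem follows with $c_1=\min\{\beta,1/(4C_0)\}$. ∎

## C The Lower Bound

In this appendix the scores are indexed by rank, so that $\theta_1>\dots>\theta_n$.

**Theorem 12.** *Let the link be regular. For all $\theta$ and $T$:*

*(a) $\mathrm{OPT}(\theta,T)\ge\mathscr P(\theta,96\kappa T)/576$.*

*(b) If $n2^{-T/n}\ge30$, then $\mathrm{OPT}(\theta,T)\ge n^22^{-T/n}/60$.*

Part (b) is the counting bound for approximate sorting (cf. [9]). Part (a) needs the next lemma, whose first step is the covering argument behind the Hardy–Littlewood maximal inequality.

**Lemma 13.** *For every $x\in[0,\infty)^n$ there is $y\in[0,\infty)^n$ with $\sum_iy_i\le12\sum_ix_i$ and*

$$\sum_i\sum_{j\ne i}e^{-y_i\Delta_{ij}^2}\le144\sum_{a<b}e^{-\max\{x_a,x_b\}\Delta_{ab}^2}.$$

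*Proof.* For an interval $I$ of ranks, let $z_I$ be the smallest $z\ge0$ such that at most $|I|/6$ ranks $a\in I$ have $x_a>z$. Put $y_i=\max_{I\ni i}z_I$.

Fix $z\ge0$. The set $\{i:y_i>z\}$ is a union of intervals in each of which more than a sixth of the ranks have $x_a>z$. A minimal subfamily with the same union covers each rank at most twice. Hence $\#\{i:y_i>z\}\le12\,\#\{a:x_a>z\}$. Integrating over $z$ gives the first claim.

Now let $I=[i,j]$ with $m=|I|\ge2$. Let $I^-$ and $I^+$ be its first and last $\lceil m/3\rceil$ ranks. These sets are disjoint, and each contains at least $m/6$ ranks with $x_a\le z_I$. So at least $m^2/36$ pairs $(a,b)\in I^-\times I^+$ satisfy $\max\{x_a,x_b\}\le z_I$. They also satisfy $\Delta_{ab}\le\Delta_{ij}$. Since $y_i,y_j\ge z_I$,

$$e^{-y_i\Delta_{ij}^2}+e^{-y_j\Delta_{ij}^2}\le\frac{72}{m^2}\sum_{(a,b)\in I^-\times I^+}e^{-\max\{x_a,x_b\}\Delta_{ab}^2}.\tag{6}$$

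Fix $a<b$ and put $d=b-a$. If $(a,b)\in I^-\times I^+$, then $m\ge d+1$ and $d\ge m-2\lceil m/3\rceil+1\ge(m-1)/3$. The second inequality gives $(a-i)+(j-b)\le2d$. So $(a,b)$ appears in (6) for at most $(2d+1)(d+1)\le2(d+1)^2$ intervals, each time with coefficient at most $72/(d+1)^2$. Summing (6) over all $i<j$ proves the second claim. ∎

*Proof of Theorem 12.* Fix an algorithm. Draw a uniform permutation $\pi$ and give item $\pi(a)$ the score $\theta_a$. It suffices to bound the error averaged over $\pi$.

(a) Let $x_a$ be the expected number of comparisons involving $\pi(a)$, so that $\sum_ax_a\le2T$. For $a<b$, let $\mathcal E$ be the event that the output places $\pi(b)$ above $\pi(a)$, and let $q_{ab}$ be its probability.

Let $P$ be the joint law of $\pi$, the transcript and the output. Let $Q$ be the corresponding law when items $\pi(a)$ and $\pi(b)$ exchange their scores. As $\pi$ is uniform, $P(\mathcal E)=Q(\overline{\mathcal E})=q_{ab}$.

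By (1), a comparison involving exactly one of these two items has divergence at most $\kappa\Delta_{ab}^2$. A comparison between them has divergence at most $4\kappa\Delta_{ab}^2$, and it is counted in both $x_a$ and $x_b$. So $D_{\rm KL}(P\|Q)\le2\kappa(x_a+x_b)\Delta_{ab}^2$, and Proposition 9 gives

$$q_{ab}\ge\tfrac14\exp\big(-4\kappa\max\{x_a,x_b\}\Delta_{ab}^2\big).$$

Apply Lemma 13 to the vector $4\kappa x$. The resulting $y$ has $\sum_iy_i\le96\kappa T$, and therefore $\sum_{a<b}q_{ab}\ge\mathscr P(\theta,96\kappa T)/576$.

(b) Fix the internal randomness of the algorithm. It then has at most $2^T$ possible outputs. Put $D=n^22^{-T/n}/30\ge n$. Encoding permutations by inversion tables shows that at most $\binom{n+\lfloor D\rfloor}{n}\le(2eD/n)^n$ orders lie within $D$ inversions of a given one. Since $n!\ge(n/e)^n$, the error is at most $D$ with probability at most

$$2^T(2e^2D/n^2)^n=(e^2/15)^n\le1/2.$$

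So the expected error is at least $D/2$. ∎

*Proof of Theorem 1.* Let $T'=T/C$, with $C$ large enough that $96\kappa T'\le c_1T$ and $4T'\le c_1T$. By Theorem 12(a),

$$\mathscr P(\theta,c_1T)\le\mathscr P(\theta,96\kappa T')\le576\,\mathrm{OPT}(\theta,T').$$

Put $\tau=T'/n$, so that $n^2e^{-c_1T/n}\le n^2e^{-4\tau}$. If $n2^{-\tau}\ge30$, this is at most $60\,\mathrm{OPT}(\theta,T')$ by Theorem 12(b). Otherwise it is at most $900\cdot4^\tau e^{-4\tau}\le900e^{-\tau}$. Substitute these bounds into Theorem 2, taking also $C\ge900C_1$. ∎

## D Hard Instances for the Additive Term

**Proposition 14.** *In the Bradley–Terry model, for every $n\ge2$, every $T\ge n^2$ and every algorithm $\mathbb A$, there is an instance $\theta$ with*

$$\mathcal R^{\mathbb A}(\theta;T)\ge\tfrac18e^{-6T/(n-1)}\qquad\text{and}\qquad\mathrm{OPT}(\theta,T')\le2e^{-(T'-n^2)/10}\ \text{ for all }T'\in[n^2,T].$$

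Fix any $C\ge1$ and $n>60C+1$. For large $T$, the proposition gives an instance with

$$\mathcal R^{\mathbb A}(\theta;T)\ge C\cdot\mathrm{OPT}(\theta,T/C)+\tfrac1{16}e^{-6T/(n-1)}.$$

So Theorem 1 needs an additive term of the form $e^{-\Theta(T/n)}$.

*Proof.* Choose $G>1$ so large that $F(G-1)^T\ge1/2$ and $n^4F(1-G)\le e^{-T/10}$. Let $\theta^0_i=-iG$. For $k\in[n-1]$, let $\theta^k$ agree with $\theta^0$ except that $\theta^k_{k+1}=\theta^0_k+1$. Thus item $k+1$ is slightly better than item $k$, and all other gaps are at least $G-1$.

A learner who knows the scores of $\theta^k$ can first compare every pair once. Except with probability $n^2F(1-G)$, every comparison other than that of the close pair is correct, and the close pair occupies ranks $k$ and $k+1$. The learner spends the rest of its budget, at least $T'-n^2$ comparisons, on that pair. Since $F(1)>0.73$, a majority vote errs with probability at most $e^{-(T'-n^2)/10}$. For $\theta^0$ the first round is enough. This proves the bound on OPT for all of these instances.

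Now run $\mathbb A$ against noiseless answers in which the item with the smaller index always wins. Suppose first that it fails to return the order $1,\dots,n$ with probability at least $1/2$. Under $\theta^0$ it receives exactly these answers with probability at least $1/2$, whatever its internal randomness. So $\mathcal R^{\mathbb A}(\theta^0;T)\ge1/4$.

Otherwise, choose $k$ such that the noiseless run compares $\{k,k+1\}$ at most $T/(n-1)$ times in expectation. With probability at least $1/4$ over its internal randomness, the run returns $1,\dots,n$ and compares this pair at most $4T/(n-1)$ times. Each such run occurs under $\theta^k$ with probability at least

$$\tfrac12F(-1)^{4T/(n-1)}\ge\tfrac12e^{-6T/(n-1)},$$

and its output then inverts the close pair. ∎
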